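# Self-reproducing activity is integrable in a continuum network with logistic gain and static uniform connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward networks of rate neurons carry flat-topped activity profiles that have been called dissipative solitons. We ask whether they are related to solitons in the strict sense. For logistic neurons with equal static weights inside a window, in the continuum limit, the profiles reproduced from layer to layer are travelling waves of the integrable discrete modified Korteweg–de Vries equation. We classify them without assumptions on amplitude, symmetry or decay. Let $2b>1$ be the maximal gain per layer and $g$ the number of simple positive roots of $k=2b\sin k$. Every profile is quasi-periodic with at most $g$ frequencies, or has only such limits at infinity. Spatial chaos is therefore absent at every finite gain. For $2b\le 7.7897\ldots$ every profile is an elliptic function or a degeneration of one, and this threshold is sharp. We also obtain in closed form the critical gap that decides whether two half-infinite plateaus unite.

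## Introduction

Localized activity in spatially extended networks is a standard model of short-term memory. The underlying integral equations are usually solved by making the gain function a step [1] or by choosing a connectivity with rational Fourier transform [2]. For other sigmoids and kernels there are results on particular classes of solutions: monotone fronts [3], bumps at steep gain [4], and solutions of small amplitude [5]. The same equations describe the mean-field Ising model with Kac interaction, whose critical droplet was constructed for weak fields in [6]. Hassani, Macris and Urbanke [7] noticed that, for a uniform interaction window and zero field, the standing front is exactly a hyperbolic tangent.

Grytskyy, Diesmann and Helias [8] studied layers of logistic neurons connected through such a window. In a diffusion approximation they found flat-topped "dissipative solitons", computed the speed of their edges, and estimated the distance below which two of them unite. Their synapses are plastic, but they point out that these phenomena also occur with static synapses, and they use the static case to illustrate the critical distance.

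Here we ask whether this network has solitons in the sense of integrable systems, and which other profiles it can reproduce. For static synapses in the continuum limit, we show that *every* self-reproducing profile solves a finite-dimensional integrable system, and we give a sharp bound on the number of its oscillating degrees of freedom. To our knowledge this classification is new both for the network and for the associated lattice equation.

The zero-curvature pair we use is that of Ablowitz and Ladik [9,10]. Finite-gap solutions of their lattice and the Dubrovin equations for them are known [11], as is the reduction to the McMillan map [12]. Soliton and elliptic solutions of the corresponding delay equations appear in [13,14], and multi-phase travelling waves of the Toda lattice in [15]. These works construct solutions, whereas we prove that no other kind exists. Finite-type theorems in surface theory [16] are similar in spirit. Our bound comes from a count of zeros, as is customary for quasi-momenta in spectral theory, combined with the Schwarz lemma for a harmonic measure.

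## Results

### Model definition

In [8] a neuron sums the rates of its $K$ nearest neighbors in the preceding layer and responds to the input $u$ with
$$f(u)=\frac{A}{1+e^{-\beta(u-\theta)}}-\frac{A}{1+e^{\beta\theta}} .$$
We set the learning rate to zero, so all weights equal $w_0$. We take infinitely wide layers, measure position in units of $K/2$, and let $K\to\infty$ at fixed $Kw_0$. In the variable $m=\tanh(\beta(u-\theta)/2)$, one layer acts as
$$(Tm)(x)=\tanh\Big(h+b\int_{x-1}^{x+1}m\Big),\qquad b=\frac{\beta AKw_0}{8},\quad h=2b\tanh\frac{\beta\theta}{2}-\frac{\beta\theta}{2}.\tag{1}$$

A *profile* is a measurable $m:\mathbb R\to[-1,1]$ with $Tm=m$. Profiles are smooth, stay away from $\pm1$, and form a compact set under locally uniform convergence. A *limit* of $m$ is a limit of translates $m(\cdot+x_i)$ with $|x_i|\to\infty$. Constant profiles are called *uniform states*.

For $2b\le1$ the function $\operatorname{artanh}m-2bm$ is strictly increasing, and (1) forces $\sup m=\inf m$. We therefore assume $2b>1$, with $h$ arbitrary.

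Write $\phi=\operatorname{artanh}m$, and let the superscripts $\pm$ denote evaluation at $x\pm1$. Differentiating (1) gives
$$m'=b\,(1-m^2)(m^+-m^-).\tag{2}$$
Conversely, every solution of (2) with $|m|<1$ is a profile for some $h$. Equation (2) says that $\alpha_j(t)=m(j+t/b)$ solves the discrete modified Korteweg–de Vries equation $\dot\alpha_j=(1-\alpha_j^2)(\alpha_{j+1}-\alpha_{j-1})$.

Put
$$\Lambda(b)=\max_{0<p<\pi}(2b\sin p-p)=\sqrt{4b^2-1}-\arccos\frac1{2b},$$
and let $n_b$ be the number of integers $n\ge1$ with $2\pi n<\Lambda(b)$. Substituting $k=p+2\pi n$ shows that
$$g=2n_b+1$$
is the number of simple positive roots of $k=2b\sin k$. Thus $g=1$ exactly for $b\le b_*$, where $\Lambda(b_*)=2\pi$ and $2b_*=7.7897\ldots$

We prove the following statements.

**(I)** *Every profile is a coefficient of a matrix polynomial that solves the autonomous differential equation (7) below. Its degree $d$ satisfies $\lfloor d/2\rfloor\le g$.*

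**(II)** *Every profile is quasi-periodic with at most $g$ frequencies, or all of its limits are. Translation on the set of all profiles has zero topological entropy.*

**(III)** *If $b\le b_*$, every profile satisfies, for some real constants $\kappa_i$,*
$$m'^2=b^2\big[(\kappa_1m+\kappa_2)^2+4(1-m^2)(1-m^2+\kappa_2m-\kappa_3)\big].\tag{3}$$
*For every $b$, a non-constant profile with a uniform state among its limits is, up to translation and reflection, the standing front of [7] (if $h=0$) or the soliton (17) (if $h\neq0$).*

**(IV)** *Let $h=0$ and let all positive roots of $k=2b\sin k$ be simple, which excludes a discrete set of $b$. Then some profile has $\lfloor d/2\rfloor=g$. If also $b>b_*$, some profile satisfies no equation of the form (3).*

### Reduction to a finite-dimensional system

Fix a profile. For $z\in\mathbb C^*=\mathbb C\setminus\{0\}$ define
$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad L=e^{\phi\sigma}\begin{pmatrix}z&0\\0&1\end{pmatrix}=\cosh\phi\begin{pmatrix}z&m\\mz&1\end{pmatrix},\quad V=b\begin{pmatrix}\frac{z-z^{-1}}2&m+m^-z^{-1}\\ m+m^-z&-\frac{z-z^{-1}}2\end{pmatrix}.$$
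Multiplying out shows that (2) is equivalent to $L'=V^+L-LV$. Let $U(x,x_0)$ be the propagator of $\psi'=V\psi$, and put $M(x)=L(x)^{-1}U(x+1,x)$. This matrix is holomorphic on $\mathbb C^*$, real for real $z$, and bounded in $x$. It satisfies
$$M'=[V,M],\qquad M^+=LML^{-1},\qquad \det M=z^{-1},\qquad \sigma M(1/z)\sigma=zM(z).\tag{4}$$
The second identity follows from the first because $U(x+1,x)=LM$. In particular $\operatorname{tr}M$ does not depend on $x$.

Let $N$ be the traceless part of $M$. The function $-\det N=\frac14(\operatorname{tr}M)^2-z^{-1}$ is not identically zero, because $z$ has no square root on $\mathbb C^*$.

For $|z|<1$ we can identify the eigenvectors of $M$. Schur's algorithm [17] gives functions $F(x,z)$ and $G(x,z)$ satisfying
$$F^+=\frac{m+zF}{1+mzF},\qquad G=\frac{m+zG^+}{1+mzG^+}.$$
They are obtained by iterating these contractions of the disk. They have modulus less than one, are holomorphic in $z$, and depend continuously on $x$ and on the profile. The vectors $v_1=(F,1)^{\mathsf T}$ and $v_2=(1,-zG)^{\mathsf T}$ are independent and obey
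$$Lv_1=\cosh\phi\,(1+mzF)\,v_1^+,\qquad zL^{-1}v_2^+=\cosh\phi\,(1+mzG^+)\,v_2.\tag{5}$$

The determinants $\delta_i=\det(v_i,Mv_i)$ are bounded in $x$. For $0<|z|<1/3$, equations (4) and (5) give $|\delta_1^+|\le\frac34|\delta_1|$ and $|\delta_2|\le\frac34|\delta_2^+|$. Hence both vanish, and by analyticity they vanish for all $0<|z|<1$. So $N$ is a scalar multiple of the matrix with eigenvalue $-1$ on $v_1$ and $+1$ on $v_2$,
$$\Gamma=\frac1{1+zFG}\begin{pmatrix}1-zFG&-2F\\-2zG&zFG-1\end{pmatrix},\qquad \operatorname{Re}\Gamma_{11}>0.\tag{6}$$
The scalar is continuous in $x$ and its square is $-\det N$, so it does not depend on $x$. Consequently $\Gamma(x)=U(x,0)\Gamma(0)U(x,0)^{-1}$.

Now take $x=0$. The ratios $N_{12}/N_{11}$ and $N_{21}/N_{11}$ are meromorphic on $\mathbb C^*$. By (6) they are holomorphic in the whole unit disk, including the origin. By the symmetry in (4) they are holomorphic outside the closed disk, including infinity. *They are therefore rational*, with poles only on the unit circle. At $z=-1$, equation (4) forces
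$$M=\begin{pmatrix}p&q\\-q&-p\end{pmatrix},\qquad p^2-q^2=1,$$
with $p,q$ real. So $-1$ is not a pole.

Let $a(z)$ be the least common denominator of the two ratios, with $a(0)=1$, and let $d$ be its degree. It is a product of factors $1-z$ and $1-2z\cos t+z^2$, so $a(z)=(-z)^da(1/z)$. At $x=0$ put $P=aN/N_{11}$ and $y(z)=a/\Gamma_{11}$. For other $x$ put $P(x)=U(x,0)P(0)U(x,0)^{-1}$.

Then $P(x)$ is holomorphic on $\mathbb C^*$. It equals $y\Gamma(x)$ in the disk, so it is regular at $z=0$. It also satisfies $P(z)=-(-z)^d\sigma P(1/z)\sigma$. Hence it is a real matrix polynomial of degree $d$, and it vanishes for no $z$. We have
$$P=\begin{pmatrix}a&-2B\\-2zC&-a\end{pmatrix},\qquad P'=[V,P],\qquad P^+L=LP,\tag{7}$$
where $a$ now depends on $x$ as well. At $z=0$, equation (6) gives $a=1$, $B=m^-$ and $C=m$.

Thus $V$ is determined by $P$, and (7) is an autonomous polynomial differential equation for finitely many coefficients. In particular $m$ is real analytic. Moreover $N=s(z)P$ with $s$ holomorphic on $\mathbb C^*$. The polynomial
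$$R(z)=-\det P=a^2+4zBC=y^2$$
does not depend on $x$. It has $R(0)=1$, satisfies $R(z)=z^{2d}R(1/z)$, and has no zeros in the open disk. All its $2d$ zeros therefore lie on the unit circle.

### Bound on the number of degrees of freedom

Assume $d\ge1$ and write $z=e^{it}$ on the circle. The symmetry of $P$ gives $|B|=|C|$ there, and
$$\varrho:=(-z)^{-d}R=|a|^2-4|C|^2,\qquad \Gamma_{11}^2=|a|^2/\varrho .$$
We call the components of $\{\varrho\ge0\}$ *bands* and those of $\{\varrho<0\}$ *gaps*. They are symmetric under complex conjugation. The point $-1$ is interior to a band, because $\varrho=a^2/p^2$ there. Since $P\ne0$, the entry $a$ has no zero on a band. The function $\Gamma_{11}=a/y$ is positive where $\varrho>0$ and imaginary on gaps.

A function with positive real part in the disk grows at most like $(1-|z|)^{-1}$. Hence the zeros of $R$ are at most double. At a double zero $\Gamma_{11}$ has a simple pole and changes sign, so it cannot be positive on both sides. A double zero is therefore a *point band* between two gaps. Counting endpoints shows that there are exactly $d$ gaps, of which $\lfloor d/2\rfloor$ lie in $0<t<\pi$.

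We will twice use a consequence of Hopf's lemma. If a function has positive real part in the disk and is analytic and imaginary on an arc, then its imaginary part has nonzero derivative along that arc. Since $\Gamma_{11}$ is unbounded at both ends of a gap, $a$ has exactly one zero in each gap, and this zero is simple.

Let $\lambda_{1,2}=\frac12\operatorname{tr}M\mp sy$ be the eigenvalues of $M$ on $v_{1,2}$. They extend continuously to the circle, and their product is $1/z$. The vector $U(x,0)v_1(0)$ is parallel to $v_1(x)$, so the second row of $\psi'=V\psi$ and (5) give
$$\log\lambda_1=\int_0^1(V_{21}F+V_{22})\,dx-\log\big[\cosh\phi\,(1+mzF)\big]_{x=0}.$$
It follows that
$$\Omega:=\log(\lambda_1/\lambda_2)=\frac bz+\log z+\Omega_0(z),\tag{8}$$
where $\Omega_0$ is holomorphic in the disk, continuous on its closure, and real on the real axis. At every zero of $R$ we have $\lambda_1=\lambda_2$, so $\Omega\in2\pi i\mathbb Z$.

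First-order perturbation theory for the eigenvalues gives
$$S(z):=zy\,\partial_z\Omega=-z\operatorname{tr}(PM^{-1}\partial_zM).$$
The right side is holomorphic on $\mathbb C^*$. The symmetries of $M$ and $P$ give $S(z)=(-z)^dS(1/z)$, and (8) gives $S=-b/z+O(1)$ at the origin.

On the circle $S/a$ is real and $d\Omega/dt=i(S/a)\Gamma_{11}$. Hence $\operatorname{Re}\Omega=0$ on the bands. The continuous function
$$\Theta(t)=-\operatorname{Im}\Omega(e^{it}),\qquad \Theta(0)=0,\quad \Theta(\pi)=-\pi,$$
is constant on each gap. We call this constant the *level* of the gap. It lies in $2\pi\mathbb Z$.

By Rolle's theorem applied to $\operatorname{Re}\Omega$, each gap contains a zero $z_i$ of $S$. We choose these zeros symmetrically under conjugation. If a gap contains $1$, then $d$ is odd and $S(1)=0$, and we choose $1$.

Put $\tilde a=\prod_{i=1}^d(1-z/z_i)$. The quotient $S/\tilde a$ is holomorphic on $\mathbb C^*$, invariant under $z\mapsto1/z$, and equal to $-b/z+O(1)$ at the origin. So it is $-b(z+z^{-1}-2c)$ for some real $c$. Inside the bands this gives
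$$\frac{d\Theta}{dt}=2b\,(\cos t-c)\,\frac{\tilde a}{a}\,\Gamma_{11}.\tag{9}$$
The factor $\tilde a/a$ is real on the circle and positive at $-1$. Its numerator and denominator each have one simple zero per gap, so it is positive on all bands.

At a point band $y$ has a simple zero while $\Omega$ stays bounded, so $S$ vanishes there. Hence *point bands occur only where $\cos t=c$*.

Consider a gap $(t_1,t_2)\subset(0,\pi)$. There are two cases.

- If $\cos t_1>c$, then $\Theta$ is nondecreasing on $[0,t_1]$. It increases strictly on the band ending at $t_1$, which is not a point. The levels of such gaps are distinct and positive.
- If $\cos t_1\le c$, then $\Theta$ is nonincreasing on $[t_1,\pi]$. It decreases strictly on the band starting at $t_2$, which is not a point. The levels of such gaps are distinct and exceed $-\pi$, so they are nonnegative.

In the upper half circle, each positive level therefore occurs at most twice, level zero at most once, and no level is negative.

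It remains to bound a positive level $\Theta(t_1)$. Remove from the Riemann sphere all bands that are not points. Let $\omega$ be the bounded harmonic function on the remaining domain that equals $1$ on the bands in $|t|\le t_1$ and $0$ on the others. Both kinds of band are present, since $\Theta(t_1)>0$ and $-1$ is interior to a band. By reflection symmetry, the radial derivative of $\omega$ vanishes on the gaps.

Write $\omega=\omega_0+\omega_1r\cos t+O(r^2)$ near the origin, where $z=re^{it}$. By Green's identity,
$$\int_{-\pi}^{\pi}\big(\omega\,r\partial_r\operatorname{Re}\Omega-\operatorname{Re}\Omega\;r\partial_r\omega\big)\,dt$$
is independent of $r\in(0,1)$. As $r\to0$, equation (8) gives the value $2\pi(\omega_0-b\omega_1)$.

We may also pass to $r=1$, because the gradients have only inverse square-root singularities at band ends. There the second term vanishes, and the first is $-\int\omega\,d\Theta=-2\Theta(t_1)$. Hence
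$$\Theta(t_1)=\pi b\,\omega_1-\pi\omega_0.\tag{10}$$

In the disk, $\omega$ is the real part of a holomorphic map into the strip $0<\operatorname{Re}<1$. The Schwarz–Pick lemma gives $|\omega_1|\le\frac2\pi\sin\pi\omega_0$. Equality would require a conformal map onto the strip, which is impossible because $0<\omega<1$ on the gaps. With $p=\pi\omega_0$ we obtain
$$\Theta(t_1)<2b\sin p-p\le\Lambda(b).$$
At most $n_b$ positive levels are available, so $\lfloor d/2\rfloor\le2n_b+1=g$. This proves (I).

### Quasi-periodicity and absence of spatial chaos

Suppose first that there is no point band, and put $n=\lfloor d/2\rfloor$. We follow the classical construction of Dubrovin variables [11].

Let a hat denote matrices written in the basis $(1,\pm1)^{\mathsf T}/\sqrt2$. Then
$$D:=\hat P_{21}=a-B+zC,\qquad Y:=-\hat P_{11}=B+zC,\qquad \hat V_{21}=\tfrac b2(1-m^-)(z-z^{-1}).$$
From (6),
$$\frac{2y}D=\frac{1+F}{1-F}+\frac{1-zG}{1+zG},$$
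so $D/y$ has positive real part in the disk. It is imaginary on gaps because $D/a$ is real on the circle. Either $D$ vanishes at an end of a gap, or $D/y$ is unbounded at both ends and vanishes in between. The $d$ closed gaps are disjoint and $\deg D\le d$. So each closed gap contains exactly one zero of $D$, and that zero is simple.

If $d$ is even, we replace $P$ by $(1-z)P$, so that in both cases the degree is $2n+1$. With $\zeta=z+z^{-1}$, the symmetry of $P$ gives
$$D=(1-m^-)(1-z)z^n\prod_{j=1}^n(\zeta-\zeta_j),\qquad Y=(1+z)z^n\,\mathcal Y(\zeta).$$
Here $\zeta_j(x)\in(-2,2)$ belongs to the $j$th closed gap of the upper half circle. The real polynomial $\mathcal Y$ has degree at most $n$, and its coefficient of $\zeta^n$ is $m^-$.

Put $\eta_j=(\zeta_j+2)\mathcal Y(\zeta_j)$. Since $R=Y^2+D\hat P_{12}$, the point $(\zeta_j,\eta_j)$ lies on the smooth real oval of the curve
$$\eta^2=(\zeta+2)\,z^{-2n-1}R(z)$$
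above that gap. The product of these ovals is an $n$-torus. The value $\mathcal Y(2)$ is constant in $x$, because $Y(1)^2=R(1)$. Lagrange interpolation at $2,\zeta_1,\dots,\zeta_n$ then expresses $m^-$ as a smooth function on the torus.

Equation (7) gives $D'=-2\hat V_{21}Y-2\hat V_{11}D$. At the zeros of $D$ this becomes
$$\zeta_j'=-\frac{b\,\eta_j}{\prod_{i\ne j}(\zeta_j-\zeta_i)}.\tag{11}$$
The zeros of $\eta_j(x)$ are isolated. Indeed, where $D=Y=0$ we have $Y'=\hat V_{21}\hat P_{12}$, which is nonzero because the zero of $R$ is simple.

The closed forms $\sum_j\zeta_j^l\,d\zeta_j/\eta_j$, for $0\le l<n$, are smooth on the torus. They are pointwise independent by the Vandermonde determinant, so their integrals identify the torus with $\mathbb R^n$ modulo a lattice. By (11) they take the constant values $-b\,\delta_{l,n-1}$ on the velocity. The motion is therefore linear, and $m$ is quasi-periodic with at most $n\le g$ frequencies.

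Now let $z_0$ be a point band. The function $y$ is analytic near $z_0$, and so are $F=2B/(a+y)$ and $G=2C/(a+y)$. Both $F$ and $G$ have modulus one at $z_0$. The form $J(\psi)=|\psi_2|^2-|\psi_1|^2$ satisfies
$$J(L\psi)-J(\psi)=(1-|z|^2)|\psi_1|^2,\qquad J(v_1)\ge0\ge J(v_2).$$
We sum this along the solutions of $\psi(j+1)=L(j)\psi(j)$ with $\psi(0)=v_1$ and $\psi(0)=v_2$. By (5) we obtain, respectively,
$$\sum_{j<0}|\psi_1(j)|^2\le\frac{1-|F|^2}{1-|z|^2},\qquad \sum_{j\ge0}|\psi_1(j)|^2\le\frac{1-|zG|^2}{1-|z|^2}.\tag{12}$$
The right sides stay bounded as $z\to z_0$ radially.

At $z_0$, both $v_1$ and $v_2$ span the kernel of the nonzero nilpotent matrix $P$, and $|\psi_1|=|\psi_2|$. By Fatou's lemma, $\psi(j)\to0$ as $j\to\pm\infty$. Since $P^+=LPL^{-1}$ and $|\det L|=1$, the norm of $P(j,z_0)$ is proportional to $|\psi(j)|^2$. The propagator $U$ is bounded over unit distances, so $P(x,z_0)\to0$ as $|x|\to\infty$.

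Along a sequence of translates converging to a limit $\tilde m$, the matrix $P=y\Gamma$ converges to a matrix polynomial. This polynomial has determinant $-R$ and vanishes at every double zero of $R$. It is a polynomial multiple of the matrix $\tilde P$ belonging to $\tilde m$, because the entries of $\tilde P$ are coprime. Hence $\det\tilde P$ has only simple zeros, and $\tilde m$ is quasi-periodic with at most $g$ frequencies.

In particular, every recurrent profile is quasi-periodic. By Poincaré recurrence, every ergodic invariant measure is carried by a factor of a torus rotation and has zero entropy. The variational principle then gives zero topological entropy. This proves (II).

### Elliptic profiles, fronts and solitons

Suppose $d\le3$, which by (I) always holds for $b\le b_*$. After multiplying $P$ by $(1-z)^{3-d}$, we have
$$a=1+a_1z-a_1z^2-z^3,\qquad B=m^-+C_1z+mz^2,\qquad C=m+C_1z+m^-z^2.$$
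The coefficient of $z$ in $R$ and the value $R(1)$ are constant in $x$. So there are constants $\kappa_1,\kappa_2$ with
$$a_1=-1-\kappa_1-2mm^-,\qquad C_1=\kappa_2-m-m^-.$$
Constancy of the coefficient of $z^2$ then gives
$$(1-m^2)\big(1-(m^-)^2\big)+\kappa_1mm^-+\kappa_2(m+m^-)=\kappa_3.\tag{13}$$
The lower left entry of $P^+L=LP$ reads $2(C-zC^+)=m(a+a^+)$. Its coefficient of $z$ is the McMillan recursion
$$(1-m^2)(m^++m^-)=\kappa_1m+\kappa_2.\tag{14}$$
By (2) and (14), $m'/b=\kappa_1m+\kappa_2-2(1-m^2)m^-$. Squaring and using (13) yields (3).

Denote the right side of (3) by $\Pi(m)$. It is a quartic with leading coefficient $4b^2$. Since $m$ is analytic, a non-constant profile also satisfies $m''=\Pi'(m)/2$. It is thus an elliptic function or a degeneration of one.

Now let $b$ be arbitrary, and let a non-constant $m$ have the uniform state $\mu$ as a limit. Then $m$ and $\mu$ have the same $\operatorname{tr}M$. The simple zeros of $R$ are the zeros of odd order of $\frac14(\operatorname{tr}M)^2-z^{-1}=s^2R$, so they are the same for both.

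For $\mu$, the matrix $N$ commutes with $V$ and is therefore proportional to it. Since $V_{12}/V_{11}=2\mu/(z-1)$ and $V_{21}=zV_{12}$, the uniform state has degree at most one. So the polynomial $R$ of $m$ has at most two simple zeros. It has at most two double zeros, those with $\cos t=c$. Hence $d\le3$, and (3) holds again.

The value $\mu$ is a multiple root of $\Pi$, so $m$ never takes it. Suppose $m>\mu$; the other case is symmetric. Then $q_1=\sup m$ is a root, and $\Pi>0$ on $(\mu,q_1)$. Therefore
$$m'^2=4b^2(m-\mu)^2(m-q_1)(m-q_2),\qquad \mu<q_1\le q_2.\tag{15}$$

To treat $q_1=q_2$, we use a substitution of Cole–Hopf type. Let $\mu_i=\tanh\varphi_i$ be uniform states, so that $\varphi_i=h+2b\mu_i$. Put $m=\tau'/(2b\tau)$ with $\tau=\sum_ic_ie^{2b\mu_ix}$ and $c_i>0$. Then
$$Tm=\frac{e^h\tau^+-e^{-h}\tau^-}{e^h\tau^++e^{-h}\tau^-}=\frac{\sum_ic_i\cosh\varphi_i\;\mu_ie^{2b\mu_ix}}{\sum_ic_i\cosh\varphi_i\;e^{2b\mu_ix}}.$$
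One layer thus multiplies $c_i$ by $\cosh\varphi_i$. With two terms, $m$ is an increasing front that moves to the right by
$$\frac{\log\cosh\varphi_i-\log\cosh\varphi_j}{\varphi_j-\varphi_i}\tag{16}$$
per layer. Up to reflection, the solution of (15) with $q_1=q_2$ is such a front, because its two limits are uniform states. It stands still only if $\varphi_j=-\varphi_i$, which means $h=0$. This is the front $\mu\tanh(2b\mu x)$ of [7].

For $q_1<q_2$, write $q_1-\mu=\frac k{2b}\tanh\frac{k\ell}2$ and $q_2-\mu=\frac k{2b}\coth\frac{k\ell}2$ with $k>0$. The solution of (15) is a translate of
$$m_*(x)=\mu+\frac k{4b}\Big[\tanh\frac{k(x+\ell)}2-\tanh\frac{k(x-\ell)}2\Big]=\mu+\frac k{2b}\,\frac{\sinh k\ell}{\cosh kx+\cosh k\ell}.\tag{17}$$
Negative $\ell$ covers the case $m<\mu$. Integration gives
$$b\int_{x-1}^{x+1}(m_*-\mu)=\frac12\log\frac{\cosh kx+\cosh k(\ell+1)}{\cosh kx+\cosh k(\ell-1)},$$
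and hence
$$Tm_*=\mu+\frac{(1-\mu^2)\sinh k\,\sinh k\ell}{\cosh kx+\cosh k\,\cosh k\ell+\mu\sinh k\,\sinh k\ell}.$$
So (17) is a profile if and only if
$$2b(1-\mu^2)\sinh k=k,\qquad \mu\tanh k\ell=-\tanh(k/2).\tag{18}$$

The first equation has a positive root, necessarily unique, exactly when $2b(1-\mu^2)<1$. With $\mu=\tanh\varphi$, the second is solvable exactly when $k<2|\varphi|$. Since $\sinh k/k$ increases, this means $\varphi/\mu<2b$, that is, $h\mu<0$.

There is thus exactly one soliton, up to translation, when $h\ne0$ and there are three uniform states. Its background is the stable state whose sign is opposite to that of $h$. Otherwise there is none. This proves (III).

### Additional profiles beyond the threshold

Let $h=0$, and let the positive roots $k_1<\dots<k_g$ all be simple. We use the standard center manifold construction (compare [5]) and then show that the conserved trace keeps its solutions small.

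Let $\chi$ be the indicator function of $[-1,1]$. The profile equation is
$$\phi-b\chi*\phi=b\chi*(\tanh\phi-\phi).$$
We work with continuous functions and the norm $\sup e^{-\nu|x|}|\phi(x)|$. Here $\nu>0$ is so small that $\pm k_j$ are the only zeros of $1-2b\sin k/k$ in $|\operatorname{Im}k|\le\nu$.

The left side has a bounded right inverse: split a function into parts supported on half-lines and invert on $\operatorname{Im}k=\pm\nu$ by Wiener's lemma. By the residue theorem, its kernel consists of the functions
$$\psi_\xi=\operatorname{Re}\sum_j\xi_je^{ik_jx},\qquad \xi\in\mathbb C^g.$$
We project onto this kernel orthogonally in $L^2[0,1]$.

Continue $\tanh\phi-\phi$ by constants outside $[-\epsilon,\epsilon]$, so that its Lipschitz constant is at most $\epsilon^2$. By the contraction principle, the modified equation has exactly one solution with given projection $\psi_\xi$. It differs from $\psi_\xi$ by $O(\epsilon^2|\xi|)$ in norm.

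Let $\xi(x)$ be the coordinate of the translate $\phi(x+\cdot)$. As long as $|\xi(x)|$ is below a small fixed multiple of $\epsilon$, the modification is inactive on $[x-2,x+2]$. Then $m=\tanh\phi$ satisfies (2) near $x$, and $\operatorname{tr}M$ is locally constant.

For $z=e^{it}$, the matrix $e^{it/2}M$ lies in $SU(1,1)$. Denote its first row by $(p,q)$. The conserved quantity
$$\Delta(t):=\tfrac z4(\operatorname{tr}M)^2-1$$
equals $|q|^2-(\operatorname{Im}p)^2$. For $m=0$ we have $p=e^{i(b\sin t-t/2)}$, whose imaginary part changes sign at $t=k_j$. At $t=k=k_j$ and $x=0$, the part of $q$ linear in $m$ is
$$-e^{-ik}\Big[m(0)-b\int_0^1e^{ik(1-x)}m\,dx-b\int_{-1}^0e^{-ik(1+x)}m\,dx\Big].$$
For $m=e^{ik'x}$ the bracket equals $1-2b(\sin k'-\sin k)/(k'-k)$. This vanishes at every other root $k'=\pm k_l$, and equals $1-2b\cos k\ne0$ at $k'=k$.

Choose $\delta$ small, and then $\epsilon$ so small that $\operatorname{Im}p$ still vanishes inside each interval $|t-k_j|\le\delta$ and $\Delta<0$ at its ends. The maximum $I_j$ of $\Delta$ over this interval lies between the minimum and the maximum of $|q|^2$. Therefore
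$$\sqrt{I_j}=\tfrac12\,|1-2b\cos k_j|\,|\xi_j(x)|+O\big((\delta+\epsilon)|\xi(x)|\big).\tag{19}$$
The $I_j$ are conserved, so (19) bounds $|\xi(x)|$ by a constant times $|\xi(0)|$. By continuity, the modification is never active if $\xi(0)$ is small enough. *Every sufficiently small $\xi\in\mathbb C^g$ therefore gives a profile.*

If all $|\xi_j(0)|$ are equal and nonzero, then all $I_j>0$. On bands, $\Delta=\sinh^2(\Omega/2)$ is nonpositive, and on gaps it is nonnegative. So there is a gap within $\delta$ of each point $e^{\pm ik_j}$. These $2g$ points are distinct, because the numbers $\sin k_j=k_j/2b$ are distinct and positive. Hence $d\ge2g$.

If $b>b_*$, then $g\ge3$. For small fixed $\epsilon_1>0$, the function $\cos k_2x+\epsilon_1\cos k_1x$ has strict local maxima of different heights near $0$ and $2\pi/k_2$. For small $\epsilon$, so does the profile whose projection is a small positive multiple of this function. An analytic solution of (3) is even about each critical point, so all its local maxima have the same height. This proves (IV).

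### Critical distance for the unification of plateaus

The subcritical regime of [8] corresponds to $h<0$ with three uniform states $\mu_1<\mu_2<\mu_3$. A plateau edge of the exact front shape retreats with the speed (16), for $i=1$ and $j=3$. The soliton $m_*$ is a dip between two half-infinite plateaus of height $\mu_3$. By (18), the distance between its two edges is
$$2|\ell|=\frac1k\log\frac{\sinh(\varphi_3+k/2)}{\sinh(\varphi_3-k/2)},\qquad \frac{\sinh k}k=\frac{\cosh^2\varphi_3}{2b}.\tag{20}$$

A standard comparison argument, combined with (III), shows that this dip is critical. We use that $T$ preserves order, and that two ordered profiles which touch must coincide.

The derivative of $T$ at $m_*$ preserves positivity and is self-adjoint with weight $(1-m_*^2)^{-1}$. It fixes $m_*'$, which changes sign, so the Rayleigh quotient of $|m_*'|$ exceeds one. On a large interval the principal eigenvalue therefore exceeds one. Let $\psi\ge0$ be its eigenfunction, extended by zero. For small $\epsilon$, the iterates of $m_*+\epsilon\psi\le\mu_3$ increase to a profile $m_\uparrow$, and those of $m_*-\epsilon\psi$ decrease to a profile $m_\downarrow$.

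Distinct translates of $m_*$ are not ordered. By (III) it follows that $m_\uparrow=\mu_3$. It also follows that $\mu_3$ is not a limit of $m_\downarrow$, so $\sup m_\downarrow<\mu_3$. The set of $x_0$ with $m_\downarrow\le m_*(\cdot-x_0)$ is then both open and closed, which gives $m_\downarrow\le\min m_*$. Equation (1) at the minimum shows $\mu_1<\min m_*<\mu_2$, so $m_\downarrow=\mu_1$.

An input above or below $m_*$, and not equal to it almost everywhere, passes $m_*\pm\epsilon\psi$ for some small $\epsilon$ after finitely many layers. The iterates of the constants $1$ and $-1$ tend to $\mu_3$ and $\mu_1$. Hence *every such input above $m_*$ converges to $\mu_3$, and every such input below $m_*$ converges to $\mu_1$*, locally uniformly. In the first case the plateaus unite, and in the second they separate.

The parameters of Fig. 4A–C of [8] are $\beta=3.63$, $\theta=0.6$, $A=1.0745$ and $Kw_0=1.4$. They give $2b\approx1.365$ and $h\approx-0.00164$. Equation (20) yields $2|\ell|\approx3.73$, or about 77 neurons for $K=41$.

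## Discussion

With static synapses and in the continuum limit, the only non-constant localized profile of the network of [8] is a soliton of an integrable lattice. Its flat part has a definite width, which diverges as $h\to0$. There are no self-reproducing arrangements of finitely many, but two or more, bumps on a uniform background. The gain of the example above is far below $2b_*$, so all profiles there obey (3). A first-order equation, as in the diffusion approximation, is thus exact, with a quartic in place of the approximate right side. The results apply equally to stationary states of the recurrent neural field and of the Kac–Ising mean-field equation with the same kernel.

The usual replacement of the sigmoid by a step changes the picture completely. For $h=0$, the step map reproduces every pattern of $\pm1$ whose runs are all longer than one, so it can transmit an arbitrary binary sequence. By (II), the logistic network reproduces no family of profiles with positive entropy per unit length, however steep its gain. The bound $g$ on the number of frequencies grows only like $2b/\pi$.

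Our results have three limitations. Integrability is proved for the self-reproducing profiles, and the evolution from layer to layer remains dissipative. For periodic profiles we have not listed which constants in (3) occur at given $b$ and $h$. Finally, equation (2) requires both the continuum limit and static weights, so the proof covers neither finite $K$ nor a nonzero Hebbian term. Weak plasticity is a perturbation of the integrable problem solved here, and whether it creates chaotic families of profiles remains open.
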